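\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\core}[2]{\textsc{Core}_{#1}(#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Complexity of the $\alpha$-\textsc{Core}:\\ Sharp Trade-offs beyond Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a monotone function on the subsets of an $N$-element set. A vector in the $\alpha$-\textsc{Core} of $f$ divides $f([N])$ among the elements so that no subset $S$ receives more than $\alpha f(S)$. Sahoo, Chaudhary, Mukhopadhyay and Sinha used such vectors for online subset selection, and asked how the cost of computing one depends on $\alpha$. We answer this question for the standard classes beyond submodular functions. For XOS functions there is a sharp threshold at $\ln N$. A linear number of value queries achieves $\alpha=(1+\varepsilon)\ln N$, whereas $\alpha=(1-\varepsilon)\ln N$ takes $\exp(N^{\varepsilon-o(1)})$ queries, even though an exact core vector exists and even if demand queries are allowed. When $f$ is given by an explicit program, the latter factor is NP-hard under randomized reductions, and our running time is essentially optimal under the randomized Exponential Time Hypothesis. For subadditive functions, the best factor achievable with $2^L\ge\poly(N)$ value queries is $\Theta(\sqrt{N/L}+\log N)$. It is attained by an algorithm that prices the elements by relative entropy. As an application, we determine up to constants the best ratio that efficient no-regret policies can achieve for online subset selection with two-sided XOS or subadditive costs.
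\end{abstract}

\section{Introduction}
\emph{Core} vectors are linear functions that agree with a set function on the ground set and lie below it elsewhere. They serve as stable cost shares in cooperative games \citep{shapley}, as supporting prices in combinatorial auctions \citep{dns,fgl}, and as linear proxies for non-linear objectives in online learning \citep{sahoo}. Section~\ref{related} surveys these connections. In particular, the \textsc{SCore} policy of \citet{sahoo} reduces online subset selection to online linear optimization by replacing each reward function with a vector from its $\alpha$-\textsc{Core}. The cost of finding that vector appears as an unspecified term in its running time. The authors pose as an open problem the trade-off between this cost and $\alpha$ for a broad class of rewards.

For submodular functions, the greedy algorithm finds an exact core vector with $N$ evaluations. Much less is known for the next two classes in the usual hierarchy, the XOS and the subadditive functions. Putting all the weight on the best single element gives $\alpha\le N$ \citep{sahoo}, and the stronger \emph{demand} queries give $\alpha=O(\log N)$ \citep{dob07}. XOS functions always have an exact core vector, and algorithms for them commonly assume a separate \emph{XOS oracle} that supplies one. Table~\ref{tab} compares these bounds with ours.

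\subsection*{Our Contributions}
\begin{enumerate}
\item In Section~\ref{peel}, we compute an $\alpha$-core vector of any XOS function in time $2^{O(Ne^{-\alpha})}\poly(N)$, using value queries only (Theorem~\ref{xos-ub}). In particular, polynomial time suffices when $\alpha$ is the harmonic number $H_N$. The Shapley value also lies in the $H_N$-core.
\item In Section~\ref{lower}, we show that $\exp(\Omega(Ne^{-\alpha}/\alpha^3))$ value and demand queries are necessary (Theorem~\ref{xos-lb}). Hence demand queries cannot efficiently simulate an XOS oracle even within a factor $(1-\varepsilon)\ln N$. Theorem~\ref{white} establishes the same threshold for explicitly given functions.
\item In Section~\ref{subadd}, we determine the trade-off up to constant factors for subadditive functions (Theorems~\ref{sub-ub} and~\ref{sub-lb}) and for all monotone admissible functions (Proposition~\ref{mono}). The subadditive algorithm tilts a product measure towards sets of large value, and charges each element its share of the resulting relative entropy.
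\item In Section~\ref{online}, we consider online subset selection in which both the selected set and its complement incur a cost. Core-based policies attain ratios $O(\log N)$ for XOS costs and $O(\sqrt{N/\log N})$ for subadditive costs against the best fixed set. Both are optimal for efficient policies (Theorem~\ref{onl}).
\end{enumerate}

\begin{table}[t]
\caption{The best factor $\alpha$ for which an $\alpha$-core vector can be computed*}\label{tab}
\centering\small
\begin{tabular}{lccc}
\toprule
Class & Earlier bound (value / demand) & $2^L$ value queries & $2^L$ value and demand queries\\
\midrule
Submodular & $1$ / $1$ & $1$ & $1$\\
XOS & $N$ / $O(\log N)$ & $\boldsymbol{(1+o(1))\ln(N/L)}$ & $\boldsymbol{(1+o(1))\ln(N/L)}$\\
Subadditive & $N$ / $O(\log N)$ & $\boldsymbol{\Theta(\sqrt{N/L}+\log N)}$ & $\Theta(\log N)$\\
$1$-admissible & $N$ / $N$ & $\boldsymbol{\Theta(N/L)}$ & $\boldsymbol{\Theta(N/L)}$\\
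\bottomrule
\end{tabular}
\par\smallskip\raggedright
*Bold entries are proved here. Earlier bounds use polynomially many queries. We assume $C\log N\le L\le N$ for an absolute constant $C$, and $o(1)$ refers to $N/L\to\infty$.
\end{table}

\section{Preliminaries}
All set functions $f:2^{[N]}\to\mathbb{R}_+$ are monotone, with $f(\emptyset)=0$. We ignore the trivial case $f([N])=0$. For a vector $g$ we write $g(S)=\sum_{i\in S}g_i$.

\begin{definition}[\citealp{sahoo}]
For $\alpha\ge1$, the set $\core{\alpha}{f}$ consists of all $g\in\mathbb{R}^N$ with $g([N])=f([N])$ and $g(S)\le\alpha f(S)$ for every $S$. The function $f$ is $\alpha$-admissible if this set is non-empty.
\end{definition}

If $g\in\core{\alpha}{f}$, then monotonicity gives $g^+(S)\le\alpha f(S)$ for its positive part $g^+$. Scaling $g^+$ down to the sum of $g$ gives another vector in the $\alpha$-core. We may therefore assume that all algorithms output non-negative vectors. Define the down-closed polytope
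\[
P(f)=\{w\in\mathbb{R}^N_+ : w(S)\le f(S)\ \text{for all } S\}.
\]
Any $w\in P(f)$ with $w([N])\ge f([N])/\alpha$ can be rescaled to an $\alpha$-core vector. For $U\subseteq[N]$, let $\mathrm{LP}(U)$ be the problem of maximizing $w(U)$ over the vectors $w\in P(f)$ supported on $U$. By monotonicity, only the constraints for subsets of $U$ matter. It can thus be solved with $2^{|U|}$ evaluations in time $2^{O(|U|)}$. Running times omit a polynomial factor in the bit length of the values.

\paragraph{Function classes:} The function $f$ is \emph{subadditive} if $f(S\cup A)\le f(S)+f(A)$ for all $S,A$. It is \emph{XOS} if for every $S$ there is a $w\in P(f)$ with $w(S)=f(S)$. Equivalently, every restriction of $f$ has a non-empty $1$-core, so XOS functions are the monotone totally balanced cost games. Submodular functions are XOS, since the vector of successive marginal values along any ordering of $S$ lies in $P(f)$ \citep{shapley}. XOS functions are subadditive. For subadditive $f$, the value of $\mathrm{LP}(U)$ is at least $f(U)/H_{|U|}$. Indeed, its dual is a fractional set cover problem with integrality gap at most $H_{|U|}$ \citep{chvatal}, and every integral cover costs at least $f(U)$. Some subadditive functions are $\alpha$-admissible only for $\alpha=\Omega(\log N)$ \citep{br}.

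\paragraph{Queries:} A \emph{value query} returns $f(S)$ for a given $S$. A \emph{demand query} takes prices $c\in\mathbb{R}_+^N$ and returns a maximizer of $f(S)-c(S)$ together with its value. Ties are broken by a fixed ordering of the subsets. Our query lower bounds use the following standard coupling.

\begin{lemma}\label{hide}
Let $\varphi$ be fixed, and let $f$ be random with $\PP(f(S)\ne\varphi(S))\le\zeta$ for every $S$. Consider an algorithm that makes at most $Q$ queries. These are value queries, or also demand queries if $f\le\varphi$ always holds. With the same random bits, its runs on $f$ and on $\varphi$ coincide except with probability $Q\zeta$.
\end{lemma}
\begin{proof}
Fix the random bits. Except with probability $Q\zeta$, the functions agree on all sets queried or returned in the run on $\varphi$. Suppose that $f\le\varphi$ and that they agree on the first maximizer $D$ of $\varphi-c$. Then $D$ maximizes $f-c$, and every maximizer of $f-c$ maximizes $\varphi-c$. So $D$ is also the first maximizer of $f-c$. By induction all answers coincide.
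\end{proof}

We use the Chernoff bounds in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $0<\gamma\le1$, then $\PP(X\ge(1+\gamma)\mu)\le e^{-\gamma^2\mu/3}$ for $\mu\ge\E X$, and $\PP(X\le(1-\gamma)\mu)\le e^{-\gamma^2\mu/2}$ for $0\le\mu\le\E X$.

\section{\textsc{Peel} -- an Efficient Core Algorithm for XOS Rewards}\label{peel}
For $S\subseteq[N]$, define the vector $d^S$ by $d^S_i=f(S)-f(S\setminus\{i\})$. It vanishes outside $S$. We start from a known property of XOS functions \citep{vondrak,fkl}.

\begin{lemma}\label{marg}
If $f$ is XOS, then $d^S\in P(f)$ for every $S$.
\end{lemma}
\begin{proof}
Take $w\in P(f)$ with $w(S)=f(S)$. For $i\in S$ we have $f(S\setminus\{i\})\ge w(S)-w_i$. Hence $0\le d^S\le w$.
\end{proof}

A single vector $d^S$ may well be zero. Algorithm~\ref{alg1} combines such vectors along a chain of sets. It repeatedly removes the element of least marginal value and shares that value equally among the current elements.

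\begin{algorithm}[h]
\caption{\textsc{Peel}}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A value oracle for an XOS function $f$, and an integer $q\in[N]$.
\STATE $S_N\gets[N]$.
\FOR{$s=N,N-1,\dots,q+1$}
\STATE Find $i\in S_s$ minimizing $d^{S_s}_i$. Set $b_s\gets d^{S_s}_i$ and $S_{s-1}\gets S_s\setminus\{i\}$.
\ENDFOR
\STATE Let $w$ be an optimal solution of $\mathrm{LP}(S_q)$.
\STATE \textbf{Output:} $g=w+\sum_{s>q}(b_s/s)\mathbf{1}_{S_s}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for XOS rewards]\label{xos-ub}
\textsc{Peel} makes at most $N^2+2^q$ value queries, runs in time $2^{O(q)}\poly(N)$, and outputs a vector in the $(1+H_N-H_q)$-core. Consequently, for every $\alpha\ge1$, an $\alpha$-core vector can be computed deterministically in time $2^{O(Ne^{-\alpha})}\poly(N)$.
\end{theorem}
\begin{proof}
The query and time bounds are immediate. Since $f$ is XOS, $w([N])=f(S_q)$. Since $b_s=f(S_s)-f(S_{s-1})$, we get $g([N])=f(S_q)+\sum_{s>q}b_s=f([N])$. We also have $0\le b_s\mathbf{1}_{S_s}\le d^{S_s}$, so $b_s\mathbf{1}_{S_s}\in P(f)$ by Lemma~\ref{marg}. Hence for every set $A$,
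\[
g(A)\le\Big(1+\sum_{s=q+1}^N\frac1s\Big)f(A)=(1+H_N-H_q)f(A).
\]
For the last claim, take $q=\lceil Ne^{1-\alpha}\rceil$ and use $H_N-H_q\le\ln(N/q)$.
\end{proof}

Randomization brings the number of queries down to the order needed for submodular functions.

\begin{proposition}\label{shap}
The Shapley value of an XOS function lies in its $H_N$-core. For $0<\varepsilon\le1$, a vector in the $(1+\varepsilon)H_N$-core can be found, without error, using $O(N/\varepsilon)$ value queries in expectation.
\end{proposition}
The proof is in Appendix~\ref{app-shap}.

\section{Lower Bounds for XOS Rewards}\label{lower}
Submodular functions cannot be hard instances, because their cores are easy to find. We obtain hard instances by taking a submodular function and capping the total contribution of a hidden set $B$.

\begin{lemma}\label{cap}
Let $\varphi$ be submodular, $B\subseteq[N]$ and $\theta>0$. Then
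\begin{equation}\label{fB}
f_B(S)=\min\{\varphi(S),\ \varphi(S\setminus B)+\theta\}
\end{equation}
is XOS. It satisfies $f_B\le\varphi$ and $f_B(B)\le\theta$.
\end{lemma}
\begin{proof}
The function is monotone, and the two inequalities are clear. Fix $S$, and order it with $S\setminus B$ first. The vector $w\in P(\varphi)$ of successive marginal values has $w(S\setminus B)=\varphi(S\setminus B)$ and $w(S)=\varphi(S)$. If $w(B)>\theta$, scale down the coordinates in $B$ until $w(B)=\theta$. Now $w(S)=f_B(S)$. For every $A$ we have $w(A)\le\varphi(A)$ and $w(A)\le\varphi(A\setminus B)+\theta$, so $w\in P(f_B)$.
\end{proof}

We take $\varphi(S)$ logarithmic in $|S|$. Deleting a random $\delta$-fraction of any set then lowers its value by at most about $\delta$, so a cap slightly above $\delta$ goes unnoticed. However, a vector chosen without knowledge of $B$ places weight about $\delta\varphi([N])$ on $B$. We will use the following estimate. If $\delta\le1/10$ and $0\le b\le(\delta+\delta^2)(q+s)$, then
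\begin{equation}\label{log}
\ln\frac{q+s}{q+s-b}\le\frac{\delta+\delta^2}{1-\delta-\delta^2}\le\delta(1+3\delta).
\end{equation}

\begin{theorem}[Query lower bound]\label{xos-lb}
Let $\alpha\ge1$. For every randomized algorithm making at most $Q$ value and demand queries, there is an XOS function on which it outputs an $\alpha$-core vector with probability at most
\[
(Q+2)\exp\Big(-\frac{Ne^{-\alpha}}{10^4\alpha^3}\Big).
\]
\end{theorem}
\begin{proof}
Set $\delta=1/(10\alpha)$, $q=Ne^{-\alpha-1}$ and $\zeta=e^{-\delta^3q/3}$. Define $f_B$ by \eqref{fB} with
\[
\varphi(S)=\ln(1+|S|/q),\qquad \theta=\delta(1+3\delta),
\]
where $B$ contains each element independently with probability $\delta$. By \eqref{log}, $f_B(S)\ne\varphi(S)$ implies $|S\cap B|>(1+\delta)\delta(q+|S|)$. By the Chernoff bound with $\mu=\delta(q+|S|)$, this has probability at most $\zeta$.

Let $g\ge0$ be the output on $\varphi$, which is independent of $B$. By Lemma~\ref{hide}, except with probability $(Q+1)\zeta$, the output on $f_B$ is also $g$ and $f_B([N])=\varphi([N])\ge\alpha+1$. In that case, since $f_B(\{i\})\le1/q$ and $f_B(B)\le\theta$, success requires
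\[
g([N])\ge\alpha+1,\qquad \max_i g_i\le\alpha/q,\qquad g(B)\le\alpha\theta=\delta(\alpha+0.3).
\]
Fix any $g$ satisfying the first two conditions. Then $X=qg(B)/\alpha$ is a sum of independent $[0,1]$-valued variables with mean at least $\mu=\delta q(\alpha+1)/\alpha$. Since $(1-\delta)(\alpha+1)\ge\alpha+0.8$, the third condition implies $X\le(1-\delta)\mu$. This has probability at most $e^{-\delta^3q/2}\le\zeta$.

The success probability, averaged over $B$, is thus at most $(Q+2)\zeta$. The theorem follows because $3000e<10^4$.
\end{proof}

\paragraph{Discussion:} With $2^L$ queries and success probability $2/3$, Theorem~\ref{xos-lb} forces $\alpha+3\ln\alpha\ge\ln(N/L)-O(1)$. Theorem~\ref{xos-ub} achieves $\alpha\le\ln(N/L)+O(1)$ once $L\ge3\log_2N$. So the optimal factor is $\ln(N/L)$ up to an additive term of lower order, with or without demand queries. By Proposition~\ref{shap}, no rule using $\exp(N^{o(1)})$ queries has an asymptotically better worst-case factor than the Shapley value. The proof never uses linearity of the prices, so it also covers oracles that maximize $f(S)-c(S)$ for an arbitrary set function $c$.

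\subsection{White-box Access}
\citet{sahoo} point out that an explicit description of a reward can make its core easy to find, as happens for matchings. For XOS functions in general, it does not move the threshold.

\begin{theorem}[Computational lower bound]\label{white}
Fix $0<\varepsilon<1$. Suppose that a rational-valued XOS function is given by programs of polynomial size that answer value and demand queries in polynomial time, with arbitrary tie-breaking. Consider finding a vector in its $(1-\varepsilon)\ln N$-core with probability at least $2/3$.
\begin{enumerate}
\item This is impossible in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.
\item For $0<\varepsilon'<\varepsilon$, it is impossible in time $2^{O(N^{\varepsilon'})}$ unless 3-SAT on $v$ variables has a randomized algorithm with running time $2^{o(v)}$.
\end{enumerate}
\end{theorem}
\textsc{Peel} solves this problem in time $2^{O(N^\varepsilon)}$, so the exponent is tight. The proof, given in Appendix~\ref{app-white}, takes $B$ to be an encoding of the satisfying assignment of a formula.

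\section{Subadditive and General Admissible Rewards}\label{subadd}
Lemma~\ref{marg} fails for subadditive functions. What remains is a bound on oscillation:
\begin{equation}\label{osc}
|f(S)-f(S')|\le f(A)\quad\text{whenever } S\triangle S'\subseteq A.
\end{equation}
The next lemma converts such a bound into a vector in $P(f)$. We identify a random set with its indicator vector $X$, and write $\nu_A$ for the marginal of a measure $\nu$ on the coordinates in $A$.

\begin{lemma}[Entropic prices]\label{ent}
Let $\mu$ be the product of $N$ copies of $\mathrm{Ber}(p)$, where $0<p<1$, and let $\lambda>0$. Suppose that $|h(S)-h(S')|\le\lambda f(A)$ whenever $S\triangle S'\subseteq A$. Define the probability measure $\nu(S)\propto\mu(S)e^{h(S)}$, and put
\[
D_i=\KL(\nu_{[i]}\,\|\,\mu_{[i]}),\qquad D_0=0,\qquad w_i=(D_i-D_{i-1})/\lambda.
\]
Then $w\in P(f)$ and $w([N])=\KL(\nu\,\|\,\mu)/\lambda$.
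\end{lemma}
\begin{proof}
The sum $w([N])$ telescopes. By the chain rule,
\[
\lambda w_i=\E_\nu\,\KL\big(\nu(X_i\mid X_{[i-1]})\,\|\,\mathrm{Ber}(p)\big)\ge0.
\]
Fix $A$ and $i\in A$. Since relative entropy is convex, conditioning additionally on $X_{A^c}$ can only increase this expectation. Summing over $i\in A$ and applying the chain rule again gives
\[
\lambda w(A)\le\E_\nu\,\KL\big(\nu(X_A\mid X_{A^c})\,\|\,\mu_A\big).
\]
The density of $\nu(X_A\mid X_{A^c})$ with respect to $\mu_A$ is $e^{h}/\E_\mu[e^h\mid X_{A^c}]$, which is at most $e^{\lambda f(A)}$. Hence the right-hand side is at most $\lambda f(A)$.
\end{proof}

We need a tilt that has large relative entropy but is bounded, so that $w$ can be estimated by sampling. We get one by clipping $f$ to a narrow window. Normalize $f([N])=1$, and for $3\le L\le N$ put
\[
J=\lceil2\pi\sqrt{N/L}\rceil,\quad p_j=\sin^2\frac{j\pi}{2J},\quad \Delta=\frac1{4J},\quad \lambda=\frac{3L}{\Delta},\quad
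h_\tau(S)=\lambda\min\{(f(S)-\tau)^+,\Delta\}.
\]
Let $\mu^j$ be the product measure with parameter $p_j$. The function $h_\tau$ takes values in $[0,3L]$, and it satisfies the hypothesis of Lemma~\ref{ent} by \eqref{osc}.

\begin{algorithm}[h]
\caption{\textsc{Tilt}}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A value oracle for a subadditive $f$, a parameter $L$, and a failure probability $\zeta$.
\STATE Draw $\lceil2e^L\ln(2/\zeta)\rceil$ sets from $\mu^1$. Among those of size at most $2L$, let $U$ have the largest value (or $U=\emptyset$ if there is none). Record an optimal solution of $\mathrm{LP}(U)$.
\FOR{$j\in\{1,\dots,J-1\}$ and $\tau\in\{0,\Delta,\dots,1-\Delta\}$}
\STATE Estimate each coordinate of the vector $w$ of Lemma~\ref{ent} for $(\mu^j,h_\tau)$ within $\xi=1/(200JN)$.
\STATE With $\tilde w$ denoting the estimate, record $(\tilde w-\xi\mathbf{1})^+$.
\ENDFOR
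\STATE \textbf{Output:} The recorded vector with the largest sum, rescaled to have sum $1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for subadditive rewards]\label{sub-ub}
\textsc{Tilt} can be implemented with value queries in time $2^{O(L)}\poly(N,\log(1/\zeta))$. With probability at least $1-\zeta$, its output lies in $\core{\alpha}{f}$ for
\[
\alpha=\max\{100J,\,2H_N\}=O\big(\sqrt{N/L}+\log N\big).
\]
\end{theorem}

\begin{theorem}[Lower bound for subadditive rewards]\label{sub-lb}
Let $N$ be even. Suppose that an algorithm makes at most $Q$ value queries and finds an $\alpha$-core vector with probability at least $2/3$ for every $1$-admissible subadditive function. Then $Q\ge\frac1{12}\exp(N/(81\alpha^2))$.
\end{theorem}

These theorems are proved in Appendices~\ref{app-sub} and~\ref{app-lb}. Together with the $\Omega(\log N)$ existence bound of \citet{br}, they give the subadditive entry of Table~\ref{tab}. Without subadditivity, exhaustive search on small blocks is already optimal.

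\begin{proposition}\label{mono}
For $\beta$-admissible functions and any $q\in[N]$, a vector in the $\beta\lceil N/q\rceil$-core can be found with value queries in time $2^{O(q)}\poly(N)$. If $N$ is even and $q<N/2$, then achieving any $\alpha<\beta N/(4q)$ with probability $2/3$ requires at least $2^q/6$ value and demand queries.
\end{proposition}
The proof is also in Appendix~\ref{app-lb}. Both lower bounds extend to odd $N$ by adding an element that has no effect on $f$.

\section{Online Subset Selection with Two-sided Costs}\label{online}
Our algorithms supply the subroutine required by \textsc{SCore}. However, the augmented regret of \citet{sahoo} does not measure the benefit of computing core vectors. If $g\in\core{\alpha}{f}$, a uniformly random $k$-set $S$ already satisfies $\E f(S)\ge\E g(S)/\alpha=\frac{k}{N\alpha}f([N])$, which is their benchmark. We therefore give an application with the standard benchmark, the best fixed set in hindsight.

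\paragraph{Problem Set up:} On round $t$ the learner selects any $S_t\subseteq[N]$ and pays $\ell_t(S_t)$, where
\[
\ell_t(S)=f_t(S)+f'_t(S^c).
\]
It then receives oracles for $f_t$ and $f_t'$, which take values in $[0,M]$. For example, the learner may be dividing $N$ tasks between two suppliers. Call a policy \emph{efficient with ratio $\rho$} if it makes $\poly(N,T)$ queries and, for some constant $\gamma>0$ and every fixed sequence of costs,
\[
\E\sum_{t=1}^T\ell_t(S_t)\le\rho\min_S\sum_{t=1}^T\ell_t(S)+M\,\poly(N)\,T^{1-\gamma}.
\]

\begin{theorem}\label{onl}
There are polynomial-time value-query policies with ratio $\rho=2H_N$ for XOS costs and $\rho=O(\sqrt{N/\log N})$ for subadditive costs, each with additive term $O(\rho M\sqrt{NT})$. Every efficient policy has $\rho=\Omega(\log N)$ for XOS costs, even with demand queries. Every efficient value-query policy has $\rho=\Omega(\sqrt{N/\log N})$ for subadditive costs.
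\end{theorem}
The proof is in Appendix~\ref{app-onl}. The constant in the last bound depends on $\gamma$ and on the degrees of the polynomials.

\section{Related Works}\label{related}
\subsection{Supporting Prices and XOS Oracles}
XOS oracles were introduced by \citet{dns}, and are assumed alongside demand oracles in later work such as \citet{fgl}. \citet{dob07} computes $O(\log N)$-approximate supporting prices for subadditive valuations from demand queries, and \citet{br} show that this order is the best possible for that class. Their obstruction is the non-existence of good prices, which cannot occur for XOS functions. Demand-query lower bounds are known for budgeted maximization \citep{bdo} and for equilibrium computation \citep{dfk}. The closest lower bound we know is due to \citet{cd}. They show that the random score vectors in their subadditive prophet inequality, a relative of supporting prices, cannot be found efficiently within any constant factor from value and demand queries. Our results identify the optimal factor for core vectors, including its leading constant for XOS functions, across the range of query budgets.

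\subsection{Computing Approximate Cores}
Up to scaling, the $\alpha$-core is the approximately budget-balanced core of the cost-sharing literature \citep{jm}. \citet{bw} use cores to interpolate between XOS and subadditive functions. \citet{cs} study the complexity of deciding whether a core is non-empty. In Theorem~\ref{white}, non-emptiness is guaranteed and the difficulty lies in the search. \citet{bsv} study approximate cores when the values are available only through random samples.

\subsection{Techniques}
Hiding a random set behind a symmetric function is a standard method for value-query lower bounds \citep{msv,sf}. Replacing the hidden set by a list-decodable encoding of a satisfying assignment is an idea of \citet{dv}. Our version adapts the reference function to the blocks of a concatenated code, which preserves the constant in front of $\ln N$. The removal order in \textsc{Peel} is that of greedy peeling for dense subgraphs \citep{charikar}. The conditioning step in Lemma~\ref{ent} is a form of the submodularity of entropy \citep{fujishige}. The online policy combines gradient descent \citep{zink} with threshold rounding, in the spirit of online submodular minimization \citep{hk}.

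\section{Concluding Remarks and Open Problems}
We have shown that the exponent in the query complexity of the $\alpha$-core is governed by $Ne^{-\alpha}$ for XOS functions, by $N/\alpha^2$ for subadditive functions above the logarithmic existence threshold, and by $N/\alpha$ for general $1$-admissible functions. Several questions remain. First, our upper and lower exponents for XOS functions differ by a factor $O(\alpha^3)$. Second, our lower bound for subadditive functions is proved only in the query model. A matching white-box bound would follow the same plan only with much stronger list-decodable codes. Third, \textsc{Tilt} is randomized, and we have not determined the deterministic trade-off for subadditive functions.

\begin{thebibliography}{99}\small
\bibitem[Badanidiyuru et~al.(2012)]{bdo} A.~Badanidiyuru, S.~Dobzinski, and S.~Oren. Optimization with demand oracles. \emph{EC}, 2012.
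\bibitem[Balkanski et~al.(2017)]{bsv} E.~Balkanski, U.~Syed, and S.~Vassilvitskii. Statistical cost sharing. \emph{NeurIPS}, 2017.
\bibitem[Bangachev and Weinberg(2023)]{bw} K.~Bangachev and S.~M. Weinberg. $q$-Partitioning valuations: Exploring the space between subadditive and fractionally subadditive valuations. arXiv:2304.01451, 2023.
\bibitem[Bhawalkar and Roughgarden(2011)]{br} K.~Bhawalkar and T.~Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. \emph{SODA}, 2011.
\bibitem[Charikar(2000)]{charikar} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. \emph{APPROX}, 2000.
\bibitem[Chawla and Dang(2026)]{cd} S.~Chawla and T.~Dang. A constant-factor single-sample prophet inequality for subadditive valuations. arXiv:2611.31685, 2026.
\bibitem[Chv\'atal(1979)]{chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.}, 4(3), 1979.
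\bibitem[Conitzer and Sandholm(2003)]{cs} V.~Conitzer and T.~Sandholm. Complexity of determining nonemptiness of the core. \emph{IJCAI}, 2003.
\bibitem[Dobzinski(2007)]{dob07} S.~Dobzinski. Two randomized mechanisms for combinatorial auctions. \emph{APPROX}, 2007.
\bibitem[Dobzinski et~al.(2015)]{dfk} S.~Dobzinski, H.~Fu, and R.~Kleinberg. On the complexity of computing an equilibrium in combinatorial auctions. \emph{SODA}, 2015.
\bibitem[Dobzinski et~al.(2010)]{dns} S.~Dobzinski, N.~Nisan, and M.~Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. \emph{Math. Oper. Res.}, 35(1), 2010.
\bibitem[Dobzinski and Vondr\'ak(2012)]{dv} S.~Dobzinski and J.~Vondr\'ak. From query complexity to computational complexity. \emph{STOC}, 2012.
\bibitem[Feldman et~al.(2015)]{fgl} M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. \emph{SODA}, 2015.
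\bibitem[Fu et~al.(2012)]{fkl} H.~Fu, R.~Kleinberg, and R.~Lavi. Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding. \emph{EC}, 2012.
\bibitem[Fujishige(1978)]{fujishige} S.~Fujishige. Polymatroidal dependence structure of a set of random variables. \emph{Inform. Control}, 39(1), 1978.
\bibitem[Guruswami and Sudan(1999)]{gs} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory}, 45(6), 1999.
\bibitem[Hazan and Kale(2012)]{hk} E.~Hazan and S.~Kale. Online submodular minimization. \emph{JMLR}, 13, 2012.
\bibitem[Jain and Mahdian(2007)]{jm} K.~Jain and M.~Mahdian. Cost sharing. In \emph{Algorithmic Game Theory}, Chapter 15. Cambridge University Press, 2007.
\bibitem[Mirrokni et~al.(2008)]{msv} V.~Mirrokni, M.~Schapira, and J.~Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. \emph{EC}, 2008.
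\bibitem[Sahoo et~al.(2022)]{sahoo} S.~Sahoo, S.~Chaudhary, S.~Mukhopadhyay, and A.~Sinha. Online subset selection using $\alpha$-Core with no augmented regret. arXiv preprint, 2022.
\bibitem[Shapley(1971)]{shapley} L.~S. Shapley. Cores of convex games. \emph{Int. J. Game Theory}, 1, 1971.
\bibitem[Svitkina and Fleischer(2011)]{sf} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem[Valiant and Vazirani(1986)]{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.
\bibitem[Vondr\'ak(2010)]{vondrak} J.~Vondr\'ak. A note on concentration of submodular functions. arXiv:1005.2791, 2010.
\bibitem[Zinkevich(2003)]{zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

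\appendix
\section{Proof of Proposition~\ref{shap}}\label{app-shap}
Choose $s\in[N]$ with probability $1/(sH_N)$, and then a uniformly random set $S$ of size $s$. The Shapley value of $i$ is its expected marginal value in a random ordering. Conditioning on the position of $i$, and using $\PP(i\in S\mid s)=s/N$, we get
\[
\mathrm{Sh}_i=\frac1N\sum_{s=1}^N\E[d^S_i\mid s,\ i\in S]=\sum_{s=1}^N\frac1s\,\E[d_i^S\mid s]=H_N\,\E d^S_i.
\]
By Lemma~\ref{marg} and convexity, $\mathrm{Sh}/H_N\in P(f)$. Since $\mathrm{Sh}([N])=f([N])$, the first claim follows.

The variable $Y=d^S([N])/f([N])$ lies in $[0,1]$ and has mean $1/H_N$. Therefore
\[
\PP\Big(Y\ge\frac1{(1+\varepsilon)H_N}\Big)\ge\frac{\varepsilon}{(1+\varepsilon)H_N}.
\]
Sample until this event occurs, and output the rescaled $d^S$. A trial uses $s+1\le2s$ queries, and $\E s=N/H_N$. By Wald's identity, the expected total is at most $1+2N(1+\varepsilon)/\varepsilon$. \qed

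\section{Proof of Theorem~\ref{white}}\label{app-white}
We use two published results.
\begin{itemize}
\item \citet{vv}: by adding random parity constraints on the same $v$ variables, a satisfiable formula can be made uniquely satisfiable with probability $\Omega(1/v)$.
\item \citet{gs}: given at most $K$ distinct points of $\mathbb{F}\times\mathbb{F}$, all polynomials of degree less than $v$ whose graphs contain more than $\sqrt{vK}$ of the points can be listed in time $\poly(K,v,|\mathbb{F}|)$.
\end{itemize}

\paragraph{Parameters:} For a large power of two $N$, let $\alpha=(1-\varepsilon)\ln N$ and
\[
\delta=\frac1{\lceil10\alpha\rceil},\qquad r=\frac{6\log_2N}{\delta^3},\qquad q=\frac{2r}{\delta^2},\qquad\kappa=\frac{\delta^2}{\log_2N}.
\]
Let $m$ be the least power of two that is at least $(q+1)e^{\alpha+2}$, and let $n=N/m$. The numbers $r$, $q$ and $1/\kappa$ are polylogarithmic in $N$, so $n=N^{\varepsilon-o(1)}$. Given a large number $v$ of variables, take the least $N$ for which $\kappa^2n>2rv$. Then $N=v^{1/\varepsilon+o(1)}$. Let $\mathbb{F}$ be the field with $n$ elements. The ground set is $\mathbb{F}\times[m]$, with blocks $V_j=\{j\}\times[m]$.

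\paragraph{The code:} For each symbol $a\in\mathbb{F}$, draw $C_a\subseteq[m]$ by including each element independently with probability $\delta$. Given a set of $r$ symbols, call $i\in[m]$ \emph{irregular} if the fraction of these symbols $a$ with $i\in C_a$ differs from $\delta$ by more than $\delta^2$. This has probability at most $2e^{-\delta^3r/3}\le2N^{-2}$, independently over $i$. The probability that some set of $r$ symbols has at least $2r$ irregular elements is therefore at most
\[
n^rm^{2r}(2N^{-2})^{2r}\le(4/N^2)^r=o(1).
\]
Assume from now on that this does not happen.

For $y\in[0,1]^m$, call the symbol $a$ \emph{deviant} if
\[
|y(C_a)-\delta y([m])|>\delta^2\big(y([m])+q\big).
\]
The average of $y(C_a)$ over any $r$ symbols differs from $\delta y([m])$ by at most $\delta^2y([m])+2r=\delta^2(y([m])+q)$. So fewer than $r$ symbols deviate in each direction, and fewer than $2r$ are deviant.

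For $z\in\{0,1\}^v$, let $R_z$ be the polynomial over $\mathbb{F}$ of degree less than $v$ with coefficient vector $z$. Put
\[
B_z=\{(j,i): j\in\mathbb{F},\ i\in C_{R_z(j)}\}.
\]
For $y\in[0,1]^N$, call block $j$ deviant if $R_z(j)$ is deviant for the restriction of $y$ to $V_j$. Say that $y$ \emph{exposes} $z$ if at least $\kappa n$ blocks are deviant. There are at most $2rn$ pairs $(j,a)$ with $a$ deviant for the restriction to $V_j$, and $\kappa n>\sqrt{2rnv}$. Hence all $z$ exposed by a given $y$ can be listed in polynomial time.

\paragraph{The function:} Let $\psi(s)=m^{-2}\sum_{i=1}^s\lfloor m^2/(q+i)\rfloor$. This is concave and non-decreasing, with $\psi(1)\le1/q$. Comparing the sum with integrals gives
\[
\psi(s)-\psi(s-b)\le\ln\frac{q+s}{q+s-b},\qquad
\alpha+1\le\ln\frac{q+m+1}{q+1}-\frac1m\le\psi(m)\le\ln N.
\]
In particular, $\kappa\psi(m)\le\delta^2$. The function $\varphi(S)=\sum_j\psi(|S\cap V_j|)$ is submodular. Let $f_z$ be the XOS function \eqref{fB} with $B=B_z$ and $\theta=n\delta(1+4\delta)$.

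\medskip\noindent\textbf{Claim 1.} \emph{If $\mathbf{1}_S$ does not expose $z$, then $f_z(S)=\varphi(S)$.}

Consider a block that is not deviant, and let $s=|S\cap V_j|$. Then $|S\cap B_z\cap V_j|\le(\delta+\delta^2)(q+s)$. By \eqref{log}, this block contributes at most $\delta(1+3\delta)$ to $\varphi(S)-\varphi(S\setminus B_z)$. The deviant blocks together contribute at most $\kappa n\psi(m)\le\delta^2n$. The total is at most $\theta$, which proves the claim.

\medskip\noindent\textbf{Claim 2.} \emph{Let $g\ge0$ lie in $\core{\alpha}{f_z}$. Then $y=qg/\alpha$ lies in $[0,1]^N$, and $z$ is exposed by $y$ or by $\mathbf{1}_{[N]}$.}

Each coordinate of $g$ is at most $\alpha\psi(1)\le\alpha/q$. Suppose that neither vector exposes $z$. Claim 1 gives $g([N])=n\psi(m)\ge n(\alpha+1)$. Every block has $g(V_j)\le\alpha\psi(m)$, so the blocks that are deviant for $y$ have total $g$-weight at most $\delta^2n\alpha$. Every other block satisfies $g(B_z\cap V_j)\ge(\delta-\delta^2)g(V_j)-\delta^2\alpha$. Summing over those blocks and using $\delta\le\delta\alpha\le0.1$,
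\[
g(B_z)\ge n\delta\big[(1-\delta)(\alpha+1)-2\delta\alpha\big]\ge n\delta(\alpha+0.6).
\]
This contradicts $g(B_z)\le\alpha\theta\le n\delta(\alpha+0.4)$, and proves the claim.

\paragraph{The programs:} Let $\Psi$ be a formula with a unique satisfying assignment $z$. We describe programs for $f_z$ that contain $\Psi$ and the sets $C_a$, but not $z$.

To evaluate $S$, list the assignments exposed by $\mathbf{1}_S$ and test them on $\Psi$. If $z$ is found, evaluate $f_z(S)$ directly. Otherwise return $\varphi(S)$, which is correct by Claim 1.

To answer a demand query $c$, first find a maximizer $D$ of $\varphi-c$. This is done block by block, trying the $s$ cheapest elements for each $s$. List and test the assignments exposed by $\mathbf{1}_D$. If $z$ is not found, then $f_z(D)=\varphi(D)$, and $D$ maximizes $f_z-c$ because $f_z\le\varphi$. If $z$ is found, use dynamic programming over the blocks. For each attainable pair $(\varphi(S),\varphi(S\setminus B_z))$, store a cheapest set $S$ within the blocks processed so far. Both entries are multiples of $m^{-2}$ in $[0,n\ln N]$, so there are polynomially many states. A transition chooses how many elements to take inside and outside $B_z$ in the next block, and takes the cheapest ones. The final state determines $f_z(S)$, so this finds a maximizer.

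\paragraph{The reduction:} Given a 3-CNF formula, add random parity constraints to obtain $\Psi$, draw the sets $C_a$, and build the programs. Run the assumed core algorithm up to its time bound, and make its output $g$ non-negative. Test on $\Psi$ all assignments exposed by $\mathbf{1}_{[N]}$, and those exposed by $qg/\alpha$ if this vector lies in $[0,1]^N$. Any step that exceeds its time bound is aborted. Accept only if a satisfying assignment is found.

Unsatisfiable formulas are never accepted. By Claim 2, satisfiable formulas are accepted with probability $\Omega(1/v)$, and $O(v)$ repetitions raise this to $2/3$. A polynomial-time core algorithm thus gives $\mathsf{NP}=\mathsf{RP}$. One with running time $2^{O(N^{\varepsilon'})}$ solves 3-SAT in time $2^{v^{\varepsilon'/\varepsilon+o(1)}}=2^{o(v)}$. \qed

\section{Proof of Theorem~\ref{sub-ub}}\label{app-sub}
\paragraph{Estimation:} Fix $\mu=\mu^j$ and $h=h_\tau$, and let $Z_i=\E_\mu[e^h\mid X_{[i]}]\in[1,e^{3L}]$. The density of $\nu_{[i]}$ with respect to $\mu_{[i]}$ is $Z_i/Z_0$, so
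\[
D_i=\E_\mu[Z_i\ln Z_i]/Z_0-\ln Z_0.
\]
Estimate $Z_0$ by the mean of $e^h$ over $K$ samples. Estimate the outer expectation from $K$ sampled prefixes $X_{[i]}$, replacing each $Z_i$ by the mean of $e^h$ over $K$ random completions. All these means of $e^h$ lie in $[1,e^{3L}]$, where the functions involved have values and Lipschitz constants at most $e^{O(L)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta/2$ all the $D_i$, for all $(j,\tau)$, are estimated within $e^{O(L)}\sqrt{\ln(KN/\zeta)/K}$. Some $K=2^{O(L)}\poly(N,\log(1/\zeta))$ therefore gives accuracy $\xi$ for every $w_i$.

On this event, each vector $\hat w$ recorded in the loop satisfies $0\le\hat w\le w$ and $\hat w([N])\ge w([N])-1/(100J)$. In particular, all recorded vectors lie in $P(f)$. It remains to show that one of them has a large sum.

\paragraph{Consecutive measures are close:} Let $\eta=\pi/(2J)$ and $\vartheta=j\eta$, where $1\le j\le J-1$. Then $\sin2\vartheta\ge\sin\eta$, so $\sin(2\vartheta+\eta)\le2\sin2\vartheta$. Hence
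\[
\frac{p_{j+1}-p_j}{\sqrt{p_j(1-p_j)}}=\frac{2\sin(2\vartheta+\eta)\sin\eta}{\sin2\vartheta}\le4\eta\le\sqrt{L/N}.
\]
The second moment of $d\mu^{j+1}/d\mu^j$ under $\mu^j$ equals $\big(1+\frac{(p_{j+1}-p_j)^2}{p_j(1-p_j)}\big)^N$, which is at most $e^L$. By Cauchy--Schwarz, every event $\mathcal{E}$ satisfies
\begin{equation}\label{cs}
\mu^j(\mathcal{E})\ge e^{-L}\mu^{j+1}(\mathcal{E})^2.
\end{equation}

Let $\tau_j$ be the largest $t$ with $\mu^j(f\ge t)\ge e^{-L}$. Then $\mu^j(f>\tau_j)<e^{-L}$. Also $\tau_J=1$, because $p_J=1$. There are two cases.

\paragraph{Case 1: $\tau_1\ge1/2$.} Since $p_1\le\eta^2\le L/(16N)$, Markov's inequality gives
\[
\mu^1(|S|>2L)\le e^{-2L}\big(1+(e-1)p_1\big)^N\le e^{-2L+L/8}\le e^{-L}/2.
\]
So a sample from $\mu^1$ has size at most $2L$ and value at least $1/2$ with probability at least $e^{-L}/2$. Except with probability $\zeta/2$, we then have $f(U)\ge1/2$. The solution of $\mathrm{LP}(U)$ has sum at least $1/(2H_N)$.

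\paragraph{Case 2: $\tau_1<1/2$.} Some $j\in\{1,\dots,J-1\}$ has $\tau_{j+1}-\tau_j\ge1/(2J)=2\Delta$. Hence some $\tau$ tried by the algorithm satisfies $\tau_j\le\tau$ and $\tau+\Delta\le\tau_{j+1}$. Let $\mu=\mu^j$ and $h=h_\tau$. The definition of $\tau_j$, and \eqref{cs} applied to the event $\{f\ge\tau_{j+1}\}$, give
\[
\mu(h>0)<e^{-L},\qquad \mu(h=3L)\ge e^{-3L}.
\]
Under the weights $\mu(S)e^{h(S)}$, the event $\{h>0\}$ has mass at least $1$ and its complement has mass at most $1$. Thus $\nu(h>0)\ge1/2$. By data processing and $L\ge3$,
\[
\KL(\nu\,\|\,\mu)\ge\nu(h>0)\ln\frac1{\mu(h>0)}-\ln2\ge\frac L2-\ln2\ge\frac L4.
\]
Since $\lambda=12JL$, Lemma~\ref{ent} gives $w([N])\ge1/(48J)$. The recorded vector therefore has sum at least $1/(48J)-1/(100J)\ge1/(100J)$. \qed

\section{Proofs of Theorem~\ref{sub-lb} and Proposition~\ref{mono}}\label{app-lb}
In both lower bounds, $B$ is a uniformly random set of size $N/2$, and $a(S)=2|S\setminus B|/N$. Since $B$ and $B^c$ have the same distribution, every fixed $g$ with $g([N])=1$ satisfies
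\begin{equation}\label{half}
\PP\big(g(B)<1/2\big)\le1/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{sub-lb}]
For $\eta>0$, let $u(S)$ be the median of $a(S)-\eta$, $|S|/N$ and $a(S)+\eta$. For non-empty $S$, define
\begin{equation}\label{subinst}
f_B(S)=\min\{1,\ u(S)+3\eta\},\qquad\varphi(S)=\min\{1,\ |S|/N+3\eta\}.
\end{equation}
A median of monotone functions is monotone, so $f_B$ is monotone. We have $a+2\eta\le u+3\eta\le a+4\eta$. Hence $u+3\eta$ is subadditive on non-empty sets, and truncation at $1$ preserves this. Moreover $a\le f_B$ and $a([N])=f_B([N])=1$, so $f_B$ is $1$-admissible. Finally, $f_B(B)\le4\eta$.

The two functions differ at $S$ only if $|a(S)-|S|/N|>\eta$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2e^{-\eta^2N}$. Take $\eta=1/(9\alpha)$. Success requires $g(B)\le4\alpha\eta<1/2$. Lemma~\ref{hide} and \eqref{half} now give $2/3\le1/2+2Qe^{-\eta^2N}$, which is the stated bound.
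\end{proof}

\begin{proof}[Proof of Proposition~\ref{mono}]
Partition $[N]$ into $\lceil N/q\rceil$ blocks $U$ of size at most $q$, and solve $\mathrm{LP}(U)$ for each. There is a non-negative $g\in\core{\beta}{f}$, and the restriction of $g/\beta$ to any block is feasible. So some block has value at least $f([N])/(\beta\lceil N/q\rceil)$, which proves the upper bound.

For the lower bound, let $\eta=2q/(\beta N)$. Put $\varphi(S)=\eta$ for $1\le|S|\le q$, and $\varphi(S)=1$ for $|S|>q$. Let $f_B$ equal $\eta$ on the non-empty subsets of $B$, and equal $\varphi$ elsewhere. Then $f_B$ is monotone and $f_B\le\varphi$. It is $\beta$-admissible because $a\le\beta f_B$ and $a([N])=f_B([N])$. The two functions differ at $S$ only if $|S|>q$ and $S\subseteq B$, which has probability at most $2^{-q}$. Success requires $g(B)\le\alpha\eta<1/2$. Lemma~\ref{hide} and \eqref{half} give $2/3\le1/2+Q2^{-q}$.
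\end{proof}

\section{Proof of Theorem~\ref{onl}}\label{app-onl}
\paragraph{Upper bounds:} Maintain $x_t\in[0,1]^N$, starting from $x_1=\frac12\mathbf{1}$, and play $S_t=\{i:x_{t,i}\ge1/2\}$. The function $A\mapsto f_t(A\cap S_t)$ belongs to the same class as $f_t$. Compute a non-negative $\alpha$-core vector for it and divide by $\alpha$. This gives $w_t\in P(f_t)$, supported on $S_t$, with $w_t(S_t)=f_t(S_t)/\alpha$. In the same way, find $w'_t\in P(f'_t)$ with $w_t'(S_t^c)=f_t'(S_t^c)/\alpha$. The affine function $\Lambda_t(x)=\langle w_t,x\rangle+\langle w'_t,\mathbf{1}-x\rangle$ satisfies
\[
\ell_t(S_t)\le2\alpha\Lambda_t(x_t),\qquad\Lambda_t(\mathbf{1}_S)\le\ell_t(S)\quad\text{for all }S.
\]
Update $x_t$ by projected gradient descent on $\Lambda_t$ with step size $\sigma$. The gradients have norm at most $\sqrt2M$, and every point of the cube is within $\sqrt N/2$ of $x_1$. The regret on the functions $\Lambda_t$ is thus at most $N/(8\sigma)+\sigma M^2T$ \citep{zink}. For the best $\sigma$ this equals $M\sqrt{NT/2}$, and so
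\[
\sum_{t=1}^T\ell_t(S_t)\le2\alpha\min_S\sum_{t=1}^T\ell_t(S)+\alpha M\sqrt{2NT}.
\]
For XOS costs, use \textsc{Peel} with $q=1$. For subadditive costs, use \textsc{Tilt} with $L=\Theta(\log N)$ and $\zeta=1/(2T^2)$. The probability that any call fails is at most $1/T$, which adds at most $2M$ to the expected cost.

\paragraph{Lower bounds:} On every round use $f_t=f_B$ and $f'_t=f_{B^c}$, with one of the following two constructions.
\begin{itemize}
\item For XOS costs, use \eqref{fB} with $\varphi(S)=\ln(1+|S|/q)$, $q=\ln^2N$ and $\theta=\ln4$. Let $B$ contain each element independently with probability $1/2$. Then $f_B(S)\ne\varphi(S)$ only if $|S\cap B|>\frac34(q+|S|)$, which has probability at most $e^{-q/24}=N^{-\omega(1)}$. Here $\ell_t(B)\le\ell^*:=2\ln4$.
\item For subadditive costs, use \eqref{subinst} with $\eta=\sqrt{C\ln N/N}$. Then $f_B(S)\ne\varphi(S)$ with probability at most $2N^{-C}$. Here $\ell_t(B)\le\ell^*:=8\eta$.
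\end{itemize}
In both cases $B^c$ has the same distribution as $B$, and we may take $M=\varphi([N])$. Choose $T=\poly(N)$ so that the additive term of the policy is at most $MT/4$. Count each $S_t$ and $S_t^c$ as a query. There are polynomially many queries in total, so we can choose $C$ large enough that the argument of Lemma~\ref{hide}, applied to both oracles, fails with probability at most $1/2$. When it does not fail, every round costs $\varphi(S_t)+\varphi(S_t^c)\ge M$. Averaging the guarantee of the policy over $B$ gives
\[
MT/2\le\rho\,\ell^*T+MT/4.
\]
Hence $\rho\ge M/(4\ell^*)$. This is $\Omega(\log N)$ in the first case and $\Omega(\sqrt{N/\log N})$ in the second. \qed

\end{document}
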